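\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\simby}{\sqsubseteq}
\newcommand{\poly}{\mathrm{poly}}

\title{A Short Proof of the Conditional\\ Quadratic Lower Bound for Simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Groote and Martens proved that, under the Strong Exponential Time Hypothesis
(SETH), neither simulation preorder on deterministic transition systems nor
simulation equivalence on general ones can be decided in time
$O(K^{2-\epsilon})$ for any $\epsilon>0$, where $K$ is the number of states. We
give a direct proof that consists of four transition rules and the inspection of
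a single run. It uses two action labels, and for the preorder the simulated
system is just a cycle. The underlying reduction is unconditional, and the
recently announced refutation of SETH plays no part in it.
\end{abstract}

\section{Introduction}
A process simulates another if it can keep matching the steps of the other, label
by label. This notion goes back to Milner~\cite{milner}. The classical algorithms
for it take time proportional to the product of the numbers of states and
transitions~\cite{bloompaige,hhk}, which is quadratic on sparse systems. Cairo
and Rizzi~\cite{cairorizzi} showed that computing the whole simulation preorder
is at least as hard as Boolean matrix multiplication.

Groote and Martens~\cite{gm} gave a lower bound that already applies to one pair
of states in a sparse system. It assumes the Strong Exponential Time Hypothesis
(SETH)~\cite{ip}: there is no $\delta<1$ such that, for every $\ell$,
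satisfiability of CNF formulas with $n$ variables and at most $\ell$ literals per
clause is decidable in time $O(2^{\delta n})$. They show that SETH excludes time
$O(K^{2-\epsilon})$ on systems with $K$ states, both for simulation preorder on
deterministic systems and for simulation equivalence on non-deterministic ones.

Their proof passes through automata theory. It starts from Wehar's reduction of
satisfiability to non-emptiness of the intersection of two deterministic
automata~\cite[Theorem~7.21]{wehar}. Each automaton reads a truth assignment,
stores one half of it in a tree and skips the other half. It then checks a
certificate that names, for every clause, a half that satisfies it. Next, one
automaton is complemented, acceptance is encoded by an extra label and state, and
language inclusion is identified with simulation. Wehar's reduction can be
replaced by the reduction from Orthogonal Vectors of Drabik et
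al.~\cite[Lemma~6.4]{drabik}, but the later steps remain.

We show that the trees, the certificates and the passage through languages can
all be left out. Our two systems simply carry out an exhaustive search together.
The first is a cycle through the $N$ assignments to one half of the variables.
The second goes through the assignments to the other half with period $N+1$, so
that every combination comes up, and it deadlocks when the combination satisfies
the formula. There is only one run to examine. This yields the full result
of~\cite{gm}, with two labels instead of three and, for the preorder, with a
cycle as the simulated system.

The ingredients have all been used before. Splitting the variables in two halves
is the method of Williams~\cite{williams}, and it also underlies Wehar's proof.
Closest to our construction is the lower bound of Abboud, Backurs, Bringmann and
K\"unnemann for automata on compressed texts~\cite[Theorem~3.2]{abbk}, in which a
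deterministic automaton storing one list of vectors reads repetitions of another
list. A small automaton that tests its input against one stored vector also
occurs in~\cite{ps}, and coprime periods are a classical device~\cite{sm}. The
step from preorder to equivalence is standard, and is a variant of the one
in~\cite{gm}. What we add is the direct construction for simulation, where a
cycle supplies the repetition and the two periods supply all the control.

A preprint of October 2026 announces a refutation of the Exponential Time
Hypothesis, and with it of SETH~\cite{openai}; see also~\cite{sh}. We have not
verified that result and do not use it. If correct, it makes every statement of
the form `SETH implies \dots' vacuously true, without saying anything about
simulation. We therefore state our results as unconditional reductions and derive
the statements of~\cite{gm} from them. At the end we note that the construction
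also applies to Orthogonal Vectors.

\section{Unsatisfiability reduces to simulating a cycle}
In this section we turn a formula into two deterministic transition systems, such
that the second simulates the first exactly when the formula is unsatisfiable. We
first recall the standard notions.

\begin{definition}
A \emph{labelled transition system} (LTS) consists of a finite set of states $S$,
a finite set of labels $\Sigma$, a relation
${\to}\subseteq S\times\Sigma\times S$ and an initial state. We write
$s\step{a}s'$ for $(s,a,s')\in{\to}$. The LTS is \emph{deterministic} if no state
has two outgoing transitions with the same label.
\end{definition}

\begin{definition}
A relation $R$ on states is a \emph{simulation} if, whenever $(s,t)\in R$ and
$s\step{a}s'$, there is a transition $t\step{a}t'$ with $(s',t')\in R$. We write
$s\simby t$ (\emph{simulation preorder}) if some simulation contains $(s,t)$, and
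$s\simeq t$ (\emph{simulation equivalence}) if $s\simby t$ and $t\simby s$. Two
LTSs are compared by comparing their initial states in their disjoint union.
\end{definition}

Let $\Phi$ be a CNF formula with clauses $C_1,\dots,C_m$ and $n$ variables. By
adding an unused variable we may assume that $n$ is even. Put $N=2^{n/2}$. List
the assignments to the first half of the variables as
$\alpha_0,\dots,\alpha_{N-1}$. List those to the second half as
$\beta_0,\dots,\beta_{N}$, with the one repetition $\beta_N=\beta_0$. Let the bit
$u_x[i]$ be $1$ iff $\alpha_x$ makes a literal of $C_i$ true, and let $v_y[i]$ be
$1$ iff $\beta_y$ does. The value of $\Phi$ under $\alpha_x$ and $\beta_y$
together is
\begin{equation}\label{eq:value}
  \Phi(x,y)=\bigwedge_{i=1}^{m}\bigl(u_x[i]\vee v_y[i]\bigr).
\end{equation}

We define two LTSs with labels $0$ and $1$. The states of $M_1$ are the pairs
$(x,i)$ and the states of $M_2$ are the triples $(y,i,f)$, where $0\le x<N$,
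$0\le y\le N$, $0\le i\le m$ and $f\in\{0,1\}$. The initial states are
$s_0=(0,0)$ and $t_0=(0,0,1)$. For $1\le i\le m$ and $b\in\{0,1\}$ the
transitions are
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{lrcl}
M_1:\quad & (x,i-1)   & \step{u_x[i]} & (x,i),\\
          & (x,m)     & \step{0}      & \bigl((x+1)\bmod N,\ 0\bigr),\\[1ex]
M_2:\quad & (y,i-1,f) & \step{b}      & \bigl(y,\ i,\ f\wedge(b\vee v_y[i])\bigr),\\
          & (y,m,0)   & \step{0}      & \bigl((y+1)\bmod (N+1),\ 0,\ 1\bigr).
\end{array}
\]
Both LTSs are deterministic, and $M_1$ is a single cycle. Informally, $M_1$
announces which clauses $\alpha_x$ satisfies, while $M_2$ evaluates the
conjunction~\eqref{eq:value} in its flag $f$. The states $(y,m,1)$ have no
outgoing transitions.

Figure~\ref{fig:example} shows the result for $\Phi=(p\vee q)\wedge\neg q$, where
$u_0=00$, $u_1=10$, $v_0=v_2=01$ and $v_1=10$. The cycle $M_1$ repeats the word
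$000\,100$. Following it, $M_2$ tests the pairs $(x,y)=(0,0),(1,1),(0,2),(1,0)$.
It deadlocks on the last one, which is the satisfying assignment $p=1$, $q=0$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,semithick,x=1.2cm,y=1.25cm,font=\scriptsize,
  st/.style={circle,draw,inner sep=1pt,minimum size=6.5mm},
  dead/.style={st,fill=black!20}]
  \node (m1) at (-0.9,2.1) {\normalsize $M_1$};
  \node[st] (a0) at (0,2.1) {00};
  \node[st] (a1) at (1,2.1) {01};
  \node[st] (a2) at (2,2.1) {02};
  \node[st] (a3) at (3,2.1) {10};
  \node[st] (a4) at (4,2.1) {11};
  \node[st] (a5) at (5,2.1) {12};
  \path[->] (m1) edge (a0)
    (a0) edge node[above] {0} (a1)
    (a1) edge node[above] {0} (a2)
    (a2) edge node[above] {0} (a3)
    (a3) edge node[above] {1} (a4)
    (a4) edge node[above] {0} (a5);
  \draw[->,rounded corners] (a5) -- (5,2.7) -- node[above] {0} (0,2.7) -- (a0);

  \node (m2) at (-0.9,1) {\normalsize $M_2$};
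  \node[st]   (b001) at (0,1) {001};
  \node[st]   (b011) at (1,1) {011};
  \node[dead] (b021) at (2,1) {021};
  \node[st]   (b010) at (1,0) {010};
  \node[st]   (b020) at (2,0) {020};
  \node[st]   (b101) at (3,1) {101};
  \node[st]   (b111) at (4,1) {111};
  \node[dead] (b121) at (5,1) {121};
  \node[st]   (b120) at (5,0) {120};
  \node[st]   (b201) at (6,1) {201};
  \node[st]   (b211) at (7,1) {211};
  \node[dead] (b221) at (8,1) {221};
  \node[st]   (b210) at (7,0) {210};
  \node[st]   (b220) at (8,0) {220};
  \path[->] (m2) edge (b001)
    (b001) edge node[above] {1} (b011)
    (b001) edge node[below left] {0} (b010)
    (b011) edge node[above] {0,1} (b021)
    (b010) edge node[above] {0,1} (b020)
    (b020) edge node[below right] {0} (b101)
    (b101) edge node[above] {0,1} (b111)
    (b111) edge node[above] {1} (b121)
    (b111) edge node[below left] {0} (b120)
    (b120) edge node[below right] {0} (b201)
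    (b201) edge node[above] {1} (b211)
    (b201) edge node[below left] {0} (b210)
    (b211) edge node[above] {0,1} (b221)
    (b210) edge node[above] {0,1} (b220);
  \draw[->,rounded corners] (b220) -- (8,-0.6) -- node[below] {0} (0,-0.6) -- (b001);
\end{tikzpicture}
\caption{The reachable parts of $M_1$ and $M_2$ for $(p\vee q)\wedge\neg q$.
States are written as $xi$ and $yif$, and deadlocks are shaded.}
\label{fig:example}
\end{figure}

\begin{theorem}\label{thm:main}
$M_1\simby M_2$ if and only if $\Phi$ is unsatisfiable.
\end{theorem}
\begin{proof}
Every state of $M_1$ has exactly one outgoing transition, so there is a unique
infinite path $s_0,s_1,\dots$ in $M_1$. We have $M_1\simby M_2$ iff $M_2$ can
follow it forever, by a path $t_0,t_1,\dots$ with the same labels. Indeed, a
simulation yields such a path step by step, and such a path yields the simulation
$\{(s_j,t_j)\mid j\ge0\}$.

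Cut the path of $M_1$ into rounds of $m+1$ steps. Suppose a round starts with the
systems in $(x,0)$ and $(y,0,1)$. By~\eqref{eq:value}, after $m$ steps they are
in $(x,m)$ and $(y,m,\Phi(x,y))$. If $\Phi(x,y)=1$, then $M_2$ is stuck.
Otherwise both take a $0$-step, and the next round starts in the same way, with
$x$ increased by one modulo $N$ and $y$ increased by one modulo $N+1$. So $M_2$
can follow forever iff
\[
  \Phi\bigl(k\bmod N,\ k\bmod(N+1)\bigr)=0\qquad\text{for all }k\ge0.
\]
Every pair $(x,y)$ occurs here, for instance at $k=x(N+1)+yN^2$. Hence this
condition says that $\Phi$ is unsatisfiable.
\end{proof}

\section{Subquadratic simulation implies faster satisfiability}
In this section we derive the two lower bounds of Groote and
Martens~\cite[Corollaries~8 and~9]{gm}. Throughout, $K$ is the total number of
states in the input and $\epsilon$ is any constant with $0<\epsilon<1$. Excluding
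time $O(K^{2-\epsilon})$ for these $\epsilon$ also excludes it for larger ones.

\begin{corollary}\label{cor:preorder}
If simulation preorder on deterministic LTSs is decidable in time
$O(K^{2-\epsilon})$, then satisfiability of CNF formulas with $n$ variables and
$m$ clauses is decidable in time $2^{(1-\epsilon/2)n}\poly(n,m)$. In particular,
SETH excludes such an algorithm. This holds even if there are only two labels and
the simulated LTS is a cycle.
\end{corollary}
\begin{proof}
Together $M_1$ and $M_2$ have $K=(m+1)(3N+2)$ states, where $N=2^{n/2}$. Each
state has at most two outgoing transitions, and the rules give these in time
$\poly(n,m)$. Building the LTSs and running the algorithm therefore takes time
$2^{(1-\epsilon/2)n}\poly(n,m)$, and by Theorem~\ref{thm:main} this decides
satisfiability. With at most $\ell$ literals per clause there are only
$O(n^\ell)$ different clauses. So for every fixed $\ell$ the time is
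$O(2^{(1-\epsilon/3)n})$, contrary to SETH.
\end{proof}

For equivalence we use the familiar law that $s\simby t$ iff $s+t\simeq t$, where
$+$ is non-deterministic choice.

\begin{corollary}\label{cor:equivalence}
If simulation equivalence is decidable in time $O(K^{2-\epsilon})$, then the same
bound for satisfiability follows. In particular, SETH excludes such an algorithm.
This holds even if there are only two labels and one non-deterministic state.
\end{corollary}
\begin{proof}
Add to the disjoint union of $M_1$ and $M_2$ a state $r$, with $r\step{a}s'$
whenever $s_0\step{a}s'$ or $t_0\step{a}s'$. The transitions of $t_0$ and their
copies at $r$ match each other. So $t_0\simby r$ always holds, and $r\simby t_0$
holds iff $t_0$ can also match the transitions of $s_0$, that is, iff
$s_0\simby t_0$. Thus one equivalence test $r\simeq t_0$ decides
$M_1\simby M_2$, and we conclude as in Corollary~\ref{cor:preorder}.
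\end{proof}

Finally, the proof of Theorem~\ref{thm:main} shows for arbitrary bits $u_x[i]$
and $v_y[i]$ that $M_1\simby M_2$ iff the conjunction~\eqref{eq:value} is $0$ for
all $x,y$. The Orthogonal Vectors problem gives two lists of $N$ vectors in
$\{0,1\}^m$ and asks for a vector from each list such that the two have no $1$ in
a common position. Take the $u_x$ and $v_y$ to be the bitwise complements of the
vectors in the two lists, with $v_N=v_0$. Then~\eqref{eq:value} is $1$ exactly
for the orthogonal pairs. So an algorithm as in either corollary would solve
Orthogonal Vectors in time $O((Nm)^{2-\epsilon})$ on a word RAM, whatever the
status of SETH.

\end{document}
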